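\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[top=1in, bottom=1in, left=1.3in, right=1.3in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\lfdr}{\mathrm{lfdr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\lmin}{\lambda_{\min}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Power of Multiple Knockoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The knockoff filter can be run with $k$ knockoff copies of each variable. We determine what the extra copies are worth in the Gaussian linear model. For every design, prior and $k$, the power of a knockoff filter is limited by that of an oracle that replaces the local false discovery rate with its Chernoff bound $\inf_t \E[e^{t\beta_j}\mid y]$. We attain this limit with the Last-Place filter, which controls the FDR in finite samples and counts a variable as a likely null only when it ranks below all of its copies. Attainment holds for arbitrary correlation patterns and for any prior with effects of constant order, away from phase transitions, once $\log k$ is large compared with the inverse of the smallest eigenvalue of the Gram matrix. When the signs of the effects are known, the limit is the Bayes oracle itself, so knockoffs asymptotically cost nothing. We also find the best possible power for each finite $k$. It shows that $k$ knockoffs are worth a factor of order $\log k$ in sample size and never more, whereas the usual rule, which requires a variable to beat all of its copies, loses a factor of that order.
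\end{abstract}

\section{Introduction}

In the Gaussian linear model we observe $y\sim N(X\beta,\sigma^2I_N)$, where $X\in\R^{N\times n}$ is fixed and has full column rank, and we test $H_j:\beta_j=0$ for $j=1,\ldots,n$. If a procedure selects a set $\cS$ of $R$ variables, $V$ of them null, its false discovery rate and its number of true discoveries are
\[
\fdr=\E\,\frac{V}{R\vee1},\qquad \TD=R-V.
\]
Its power is $\TD/m$, where $m$ is the number of non-nulls. The target level $q\in(0,1)$ is fixed throughout.

The knockoff filter of Barber and Cand\`es (2015) controls the FDR by reducing variable selection to ordered testing. It orders the variables, compares each with a synthetic copy to obtain a one-bit p-value, and applies Selective SeqStep (SS). Barber and Cand\`es also suggested using $k$ copies, which yields finer p-values. Lei and Fithian (2016) studied the power of ordered tests and introduced Adaptive SeqStep (AS). They closed by asking whether AS would make a real difference for multiple knockoffs. Behind that question is a more basic one: how much of the power that knockoffs give up can be recovered by using more of them?

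Later work falls into three groups. The first develops multiple-knockoff procedures. Gimenez and Zou (2019) and He et al.\ (2022) select a variable only if it beats all of its copies, which improves stability and helps when discoveries are few. Emery, Hasam, Noble, and Keich (2020) and Emery and Keich (2019) build a larger family of procedures on AS and study their power empirically. The second group computes the power of particular statistics in particular models (Weinstein, Barber, \& Cand\`es, 2017; Wang \& Janson, 2022; Ke, Liu, \& Ma, 2024; Chakraborty, Lee, \& Katsevich, 2026). The third, which is closest to this paper, asks what a \emph{single} knockoff can achieve at best. Spector and Fithian (2022) identify an asymptotically optimal statistic under a prior and a local dependence condition. Li and Fithian (2021) show that on some designs every statistic is powerless, even one that knows $\beta$, a failure they call whiteout.

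To our knowledge, the best power attainable with $k>1$ has not been determined. We determine it in two settings: under a prior as $k\to\infty$, and at a given $\beta$ for each $k$. In both, the optimal procedure compares a variable with its \emph{weakest} knockoff.

Section~2 places the existing filters in one framework, proposes the Last-Place filter, and states an inequality that gives both FDR control and our upper bounds on power. Section~3 contains the main result, Theorem~\ref{thm:main}, and its counterpart for finite $k$. Section~4 converts knockoffs into sample size and compares the procedures. Section~5 discusses the tuning parameters, and Section~6 concludes. Proofs are in the appendices.

\section{Multiple Knockoffs and the Last-Place Filter}

We choose units so that $\sigma=1$, and write $\Sigma=X^\top X$, with smallest eigenvalue $\lmin$. Matrices $X^1,\ldots,X^k$ are knockoffs for $X^0=X$ if
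\[
(X^a)^\top X^{a'}=\Sigma-D\,I(a\neq a'),\qquad D=\mathrm{diag}(d_1,\ldots,d_n).
\]
We take $d_j>0$ and put $\Gamma=\frac{k}{k+1}D=\mathrm{diag}(\gamma_1,\ldots,\gamma_n)$. When $N\ge(k+1)n$, knockoffs exist if and only if
\begin{equation}\label{eq:constraint}
\Gamma\preceq\Sigma,
\end{equation}
a constraint that does not involve $k$. If $\sigma$ is known there is no restriction on $N$, since one can append zero rows to $X$ and fresh noise to $y$.

A knockoff procedure sees the data through the $n\times(k+1)$ array $U$ with columns $U^a=(X^a)^\top y$. Let $\xi$ be the vector of row means and let $Z_j^a=U_j^a-\xi_j$. Computing means and covariances shows that, given $\beta$, the vector $\xi$ and the rows $Z_1,\ldots,Z_n$ are mutually independent, with
\[
\xi\sim N\big((\Sigma-\Gamma)\beta,\ \Sigma-\Gamma\big).
\]
Row $Z_j$ is distributed as the centered version of $\big(d_j\beta_jI(a=0)+\sqrt{d_j}\,N_a\big)_{a=0}^k$. Here and below, $N_0,N_1,\ldots$ are independent standard normals. The law $Q_j$ of this row under $\beta_j=0$ is exchangeable, and in general the row has density
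\begin{equation}\label{eq:density}
\exp\big(\beta_jZ_j^0-\gamma_j\beta_j^2/2\big)
\end{equation}
with respect to $Q_j$. For $k=1$ this is the decomposition used by Li and Fithian (2021).

Let $\cM$, the \emph{masked data}, be the array $U$ with each row sorted. Note that $\cM$ determines $\xi$. Let the \emph{label} $L_j$ be the position of the original entry $U_j^0$ in its sorted row, with any ties broken at random.

\begin{definition}[Knockoff filter]\label{def:filter}
A \emph{filter with odds} $w>0$ computes statistics $W_j=f_j(\cM,L_j,\omega_j)$, where the $\omega_j$ are independent auxiliary variables. For every value of $\cM$, if $L_j$ is drawn uniformly, they must satisfy
\begin{equation}\label{eq:odds}
\PP(W_j\in C)\le w\,\PP(-W_j\in C)\quad\text{for all Borel } C\subset(0,\infty).
\end{equation}
Let $R(T)=\#\{j:W_j\ge T\}$ and $A(T)=\#\{j:W_j\le-T\}$. The filter selects $\cS=\{j:W_j\ge\hat T\}$, where $\hat T$ is the smallest nonzero value $T$ among $|W_1|,\ldots,|W_n|$ with
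\begin{equation}\label{eq:stop}
w\,(1+A(T))\le q\,R(T),
\end{equation}
and $\hat T=\infty$ if there is none.
\end{definition}

The knockoff+ filter is the case $k=w=1$. For general $k$, one can use $\cM$ to rank the entries of row $j$ by importance and to assign a magnitude $M_j$ to the row. Let $p_j$ be the rank of the original divided by $k+1$. Then AS with parameters $s\le\lambda$ is the filter with
\[
W_j=M_j\{I(p_j\le s)-I(p_j>\lambda)\},\qquad w=\frac{s}{1-\lambda},
\]
and SS is the case $s=\lambda$. The rule of Gimenez and Zou (2019) has $s=\lambda=1/(k+1)$, and we call it the \emph{first-place} rule. Our proposal lies at the other extreme.

\begin{definition}[Last-Place filter]\label{def:lp}
Fix $w\ge k+1$. Using $\cM$, and possibly auxiliary randomness, declare one entry of each row to be \emph{last}, and give every entry a nonnegative magnitude. If the original entry of row $j$ is last, \emph{flag} $j$ with probability $(k+1)/w$. For unflagged $j$, let $W_j$ be the magnitude of the original entry. For flagged $j$, let $-W_j$ be the magnitude of a uniformly chosen entry of the row.
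\end{definition}

If a fraction $x$ of the entries have magnitude in $C$, a uniform label gives $\PP(W_j\in C)\le x$ and $\PP(-W_j\in C)=x/w$. Hence \eqref{eq:odds} holds. When $w=k+1$ and magnitudes are constant within rows, this filter is AS with $s=\lambda=k/(k+1)$, run at level $qk/(k+1)$. Letting another entry stand in for a losing original is a device of Emery et al.\ (2020). What is new here is the optimality of this extreme choice.

Suppose now that $\beta$ is drawn from a prior, which may be a point mass. Define
\[
\varphi_j(t)=\E\big[e^{t\beta_j}\mid y\big],\qquad
\ell_j=\min_{0\le a\le k}\varphi_j\big(U_j^a-U_j^0\big)\in(0,1].
\]
Call a possibly randomized function $\cS$ of $U$ \emph{exchangeability-valid} if $\E\,|\cS\cap\cH|/(R\vee1)\le q$ for every set $\cH$ and every law of $U$ that is invariant under permutations within the rows in $\cH$.

\begin{theorem}\label{thm:ineq}
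\begin{enumerate}
\item[(a)] Every filter is exchangeability-valid. For every design, prior, $k$ and $D$, it satisfies
\begin{equation}\label{eq:ineq}
\E\left[\frac{\sum_{j\in\cS}\ell_j}{R\vee1}\right]\le q.
\end{equation}
\item[(b)] If the prior is a point mass, \eqref{eq:ineq} holds for every exchangeability-valid procedure.
\end{enumerate}
\end{theorem}

Under a point mass, $\ell_j=1$ for every null. Thus every filter has $\fdr\le q$ for every $\beta$, whatever prior was used to design it. Inequality \eqref{eq:ineq} says more: a filter is also charged $\ell_j$ for each \emph{true} discovery. Part (b) covers interactive orderings (Ren \& Cand\`es, 2023) and e-closure refinements of SeqStep applied to the ranks (Xu et al., 2025; Ramdas, 2026). It does not cover methods calibrated with the Gaussian likelihood, such as that of Luo, Fithian, and Lei (2022).

\section{Asymptotic Power Calculation}

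\subsection{Many Knockoffs}

Whatever $k$ and $D$ are, $\ell_j$ is at least
\[
\chi_j=\inf_{t\in\R}\E\big[e^{t\beta_j}\mid y\big],
\]
which is the Chernoff bound on the local false discovery rate $\lfdr_j=\PP(\beta_j=0\mid y)$. Write $\pi_j=1-\lfdr_j$.

\begin{definition}[Chernoff oracle]
The Chernoff oracle at level $q$ achieves
\[
\TD^*(q)=\max\Big\{\sum_{j\in I}\pi_j:\ I\subset\{1,\ldots,n\},\ \sum_{j\in I}\chi_j\le q|I|\Big\}.
\]
Replacing $\chi_j$ by $\lfdr_j$ gives the usual Bayes oracle (cf.\ Sun \& Cai, 2007).
\end{definition}

Neither oracle involves knockoffs. To see how a filter might reach the first one, take $\Gamma=\gamma I$ with
\begin{equation}\label{eq:regime}
\gamma\to0,\qquad \delta:=\gamma/\lmin\to0,\qquad \gamma\log k\to\infty,\qquad k=o(n).
\end{equation}
For $k=o(n)$, such a $\gamma$ exists whenever $k\to\infty$ and $\lmin\log k\to\infty$.

Since $\delta\to0$, the vector $\xi$ carries nearly all the information in $y$, and the filter may use it freely. Since $\gamma\log k\to\infty$, the entries of each row $Z_j$ nevertheless fill every bounded interval. Choose a number $t_j$ from $\xi$, and declare last the entry of $Z_j$ closest to $t_j$. By \eqref{eq:density}, the original is then last with probability about $e^{t_j\beta_j}/(k+1)$. Counting last places therefore estimates $\sum_j e^{t_j\beta_j}$.

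\begin{proposition}\label{prop:count}
Fix $B,\tau<\infty$ and assume \eqref{eq:regime}. Let $J\subset\{1,\ldots,n\}$ and $t_j\in[-\tau,\tau]$ be functions of $\xi$. Let $A_J$ count the $j\in J$ for which $Z_j^0$ is the entry of $Z_j$ closest to $t_j$. Then, uniformly over these choices and over $\beta\in[-B,B]^n$,
\[
\E_\beta\Big|(k+1)A_J-\sum_{j\in J}e^{t_j\beta_j}\Big|=o(n).
\]
\end{proposition}

Given a prior, we choose $t_j$ to make the estimate small. Put $\hat\varphi_j(t)=\E[e^{t\beta_j}\mid\xi]$ and $\hat\pi_j=\PP(\beta_j\neq0\mid\xi)$. Let $t_j$ minimize $\hat\varphi_j$ over $[-\tau,\tau]$, and let $\hat\chi_j=\hat\varphi_j(t_j)$. Order the variables by increasing $(\hat\chi_j-q)/\hat\pi_j$, and give all entries of the $i$th variable the magnitude $n+1-i$. We call the resulting Last-Place filter, with $w=k+1$, $\mathrm{LP}(\tau)$.

We must exclude the case in which losing a vanishing fraction of the sample changes the posterior appreciably. For a prior on $[-B,B]^n$ and $y_\kappa\sim N(\sqrt\kappa X\beta,I)$, let
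\[
e_n(\kappa)=\sum_{i\ge1}2^{-i}\,\frac1n\sum_{j=1}^n\E\,\Var\big((\beta_j/B)^i\mid y_\kappa\big).
\]
Call a sequence of problems \emph{stable} if $e_n(1-\delta)-e_n(1)\to0$.

Stability is generic. The function $e_n$ is nonincreasing with values in $[0,1]$, so
\[
\int_1^2\big\{e_n((1-\delta)\kappa)-e_n(\kappa)\big\}\frac{d\kappa}{\kappa}\le\log\frac1{1-\delta}.
\]
For any designs and priors, the bracketed difference is therefore at most $\sqrt\delta$ for all sample-size multipliers $\kappa\in[1,2]$ outside a set of measure $O(\sqrt\delta)$. Averaging over the signal strength in this way is a standard device in high-dimensional Bayesian estimation (e.g., Montanari, 2008).

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $n$, design, prior, $k$ and $D$, every filter satisfies
\[
\PP\big(\TD\ge\TD^*(q+\eps)+\eps n\big)\le1-\eps^2/4.
\]
\item[(b)] Fix $0<b\le B$ and $\tau>0$. Consider any stable sequence of designs and priors that satisfies \eqref{eq:regime} and has $|\beta_j|\in\{0\}\cup[b,B]$ for all $j$. Then $\mathrm{LP}(\tau)$ satisfies
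\[
\PP\big(\TD\ge\TD^*(q-e^{-\tau b}-\eps)-\eps n\big)\to1.
\]
\end{enumerate}
\end{theorem}

To interpret the theorem, suppose that $\TD^*(q')/n$ converges in probability to a function $P^*(q')$ that is continuous at $q$. By (a), no filter can have $\TD/n$ converge to a limit above $P^*(q)$. By (b), the Last-Place filter reaches $P^*(q)$ if $\tau\to\infty$ slowly enough. The probability in (a) cannot be forced to zero, since FDR control allows a procedure to select everything occasionally (see Nie \& Wu, 2023). The coefficients need not be independent or identically distributed, so the prior may encode an ordering or other side information. No assumption is made on posterior correlations.

The gap between $\chi_j$ and $\lfdr_j$ is thus the whole unavoidable cost of knockoff filters. Three cases show its size.

\begin{description}
\item[Known signs] If the prior restricts each $\beta_j$ to a known half-line, then $\chi_j=\lfdr_j$. Every procedure with $\fdr\le q$ then satisfies \eqref{eq:ineq} with $\chi_j$ in place of $\ell_j$, which is all that the proof of (a) uses. The Last-Place filter is therefore asymptotically optimal among \emph{all} FDR-controlling procedures.
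\item[Unknown signs] If $\beta_j\in\{0,\pm b\}$, then
\[
\chi_j=\lfdr_j+2\sqrt{\PP(\beta_j=b\mid y)\,\PP(\beta_j=-b\mid y)}.
\]
No number of knockoffs removes the second term.
\item[Log-concave likelihood] Suppose the likelihood $f$ of $\beta_j$, with the other coefficients integrated out, is smooth and log-concave. This holds for orthogonal designs with independent coefficients. Taking $t=-(\log f)'(0)$ gives $e^{t\beta_j}f(\beta_j)\le f(0)$, and hence $\chi_j\le\lfdr_j/\PP(\beta_j=0)$. The loss is at most the null-proportion factor familiar from the Benjamini--Hochberg procedure.
\end{description}

\subsection{A Given Number of Knockoffs}

To isolate the effect of $k$, we follow Li and Fithian (2021): we fix $\beta$ and let the procedure be tuned to it. The procedure must still be exchangeability-valid. Put
\[
\theta_j=\sqrt{\gamma_j}\,|\beta_j|,\qquad \mu_j=\sqrt{d_j}\,|\beta_j|=\sqrt{\tfrac{k+1}{k}}\;\theta_j .
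\]
Then $\ell_j=\min_ae^{\beta_j(Z_j^a-Z_j^0)}$ is distributed as $\ell(k,\mu_j)$, where
\[
\ell(k,\mu)=\exp\Big\{-\mu\Big(\mu+N_0-\min_{1\le a\le k}N_a\Big)_+\Big\}.
\]
This variable is nonincreasing in both $k$ and $\mu$. Define
\begin{equation}\label{eq:rstar}
H(u)=\sum_{j=1}^n\E\big(u-\ell(k,\mu_j)\big)_+,\qquad
r_k^*(q;\theta)=\min\Big\{m,\ \inf_{q<u\le1}\frac{H(u)}{u-q}\Big\}.
\end{equation}

\begin{theorem}\label{thm:finite}
Let $0<\eps<\min(q,1-q)$, and let the design, $\beta$ and $D$ be arbitrary.
\begin{enumerate}
\item[(a)] Every exchangeability-valid procedure satisfies
\begin{equation}\label{eq:tail}
u\,\PP(R\ge r)\le q+H(u)/r\qquad\text{for all } r>0,\ u\in(0,1].
\end{equation}
In particular, $\PP\big(\TD>r_k^*(q+\eps;\theta)\big)\le1-\eps$.
\item[(b)] If $m\to\infty$ and $k=o(m)$, a Last-Place filter tuned to $\beta$ satisfies
\[
\PP\big(\TD\ge r_k^*(q-\eps;\theta)-\eps m\big)\to1 .
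\]
\end{enumerate}
\end{theorem}

Suppose all non-nulls share one value of $\mu$. Taking $u=1$ in \eqref{eq:rstar}, and using Jensen's inequality for the converse, shows that $r_k^*=m$ if and only if
\begin{equation}\label{eq:nu}
\nu_k(\mu):=\E\,\ell(k,\mu)=e^{-\mu^2/2}\,\E\exp\Big(\mu\min_{0\le a\le k}N_a\Big)\le q.
\end{equation}
Here $\nu_k(\mu)$ is $k+1$ times the probability that a non-null ranks last. It is the bias term $(1-F_1(\lambda))/(1-\lambda)$ in the power formulas of Lei and Fithian (2016), where $F_1$ is the law of a non-null p-value and $\lambda=k/(k+1)$. Theorem~\ref{thm:finite} shows that this term limits every exchangeability-valid procedure.

A bounded number of knockoffs always wastes part of the FDR budget. Suppose that $\Sigma_{jj}\le1$, $|\beta_j|\le B$ and $\E\,\TD\ge\eps n$. Choose $u>0$ with $\PP(\ell(k,\sqrt2B)<u)\le\eps/2$. Since $\mu_j\le\sqrt2B$, inequality \eqref{eq:ineq} gives
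\[
\fdr\le q-\frac1n\,\E\sum_{j\in\cS:\,\beta_j\ne0}\ell_j\le q-\frac{u\eps}{2}.
\]
The same bound holds after averaging over a prior. With known signs, many knockoffs therefore strictly outperform any fixed number whenever the Bayes oracle's limiting power is strictly increasing in the level.

\section{Power Comparisons}

By \eqref{eq:constraint}, the same vectors $\theta$ are available for every $k$. Multiplying the sample size by $\kappa$ multiplies them by $\sqrt\kappa$. We can therefore express the value of knockoffs in units of sample size.

\begin{theorem}\label{thm:rate}
\begin{enumerate}
\item[(a)] For all $k$, $q$ and $\theta$,
\[
r_1^*\big(q;\theta/\sqrt2\big)\le r_k^*(q;\theta)\le r_1^*\big(q;\sqrt{72\log(k+1)}\;\theta\big).
\]
\item[(b)] Suppose that $k,m\to\infty$, that all non-nulls have $\theta_j=\bar\theta$, and that $\bar\theta\sqrt{2\log(k\wedge m)}\to c<\infty$.
\begin{itemize}
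\item If $c>\log(1/q)$ and $k=o(m)$, the filter of Theorem~\ref{thm:finite}(b) has power tending to one in probability.
\item If $c<\log(1/q)$, every exchangeability-valid procedure has, for all $\eps>0$,
\[
\limsup\PP(\TD\ge\eps m)\le qe^c<1.
\]
\end{itemize}
\end{enumerate}
\end{theorem}

By (a), $k$ knockoffs are never worse than one knockoff with half the sample, and never better than one knockoff with $72\log(k+1)$ times the sample. By (b), the logarithmic gain is real. Writing $\bar\Phi=1-\Phi$, we have $\nu_1=2\bar\Phi(\bar\theta)$, so one knockoff needs $\bar\theta\ge\bar\Phi^{-1}(q/2)$ for full power. With $k$ knockoffs the requirement falls to
\[
\bar\theta\sim\frac{\log(1/q)}{\sqrt{2\log k}},
\]
and the gain stops when $k$ reaches $m$.

The first-place rule moves in the opposite direction. The most probable label given $\cM$ is the entry maximizing $\beta_jZ_j^a$. Under any ranking, the original therefore comes first with probability at most $\PP(\mu+N_0>\max_{1\le a\le k}N_a)$. This tends to zero unless $\bar\theta\ge(1-o(1))\sqrt{2\log k}$.

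The next example shows that the condition $\lmin\log k\to\infty$ in Theorem~\ref{thm:main} is of the right order, and that the gain does not require a prior. It compares groups of $g$ treatments with shared controls.

\begin{proposition}\label{prop:example}
Let $\Sigma^{-1}$ be block diagonal with $g\times g$ blocks $\frac12(I+\mathbf 1\mathbf 1^\top)$, so that $\lmin=2/(g+1)$. Let $q=0.1$. Let a tenth of the coefficients equal $6$ and the rest equal $0$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\lmin\log(1+k\wedge n)\to0$, then for any $D$ and any $\eps>0$, every exchangeability-valid procedure has $\PP(R\ge\eps n)\le q+o(1)$.
\item[(b)] If $\lmin\log k\to\infty$ and $k=o(n)$, choose $\gamma$ as in \eqref{eq:regime}. The Last-Place filter with $w=k+1$ and $t_j=-1$ that orders the variables by decreasing $\hat\beta_j$, where $\hat\beta=(\Sigma-\Gamma)^{-1}\xi$, has power above $0.99$ with probability tending to one.
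\end{enumerate}
\end{proposition}

For instance, take $g\approx\sqrt{\log n}$. Every single-knockoff method then suffers whiteout, while $\sqrt n$ knockoffs find almost every signal.

\subsection{A Numerical Example}

Let $a_k=\E\max_{0\le a\le k}N_a$. Gaussian concentration applied to \eqref{eq:nu} gives $\nu_k(\mu)\le e^{-\mu a_k}$. The same argument bounds the probability of first place by $e^{\mu a_k}/(k+1)$. For $k=1$, the infimum in \eqref{eq:rstar} equals $m\bar\Phi(x-\bar\theta)$ when $x>0$ solves $\bar\Phi(x+\bar\theta)=q\bar\Phi(x-\bar\theta)$. With $q=0.1$, $\bar\theta=0.92$ and $a_{99}\approx2.508$, these formulas give the following values as $m\to\infty$.
\begin{center}
\begin{tabular}{lc}
Procedure, tuned to $\beta$ & Asymptotic power\\ \hline
99 knockoffs, first-place rule & at most $0.11$\\
1 knockoff, best possible & $0.62$\\
99 knockoffs, Last-Place filter & $1$
\end{tabular}
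\end{center}

\section{Selection of Parameters}

\subsection{Selecting $s$ and $\lambda$}
Our results answer the question of Lei and Fithian (2016) as follows. Multiple knockoffs can give a large improvement, and its source is the one behind AS and the estimator of Storey, Taylor, and Siegmund (2004): a large $\lambda$ keeps non-nulls out of the estimated number of false discoveries. Raising $\lambda$ alone is not enough, because $s=1/(k+1)$ caps the power at the probability of first place. By Theorem~\ref{thm:main}, the choice $s=\lambda=k/(k+1)$ with a suitable ranking is already optimal in the limit.

\subsection{Selecting $k$ and $\gamma$}
By \eqref{eq:stop}, a filter that selects anything selects at least $w/q$ variables. As a rule of thumb, $k$ should therefore be well below $q$ times the anticipated number of discoveries. When only a few discoveries are expected, small odds such as those of the first-place rule remain appropriate. The parameter $\gamma$ trades the quality of the ordering against the reach of the row $Z_j$, which is about $\sqrt{2\gamma\log k}$. The approach to the limit in Theorem~\ref{thm:main} is accordingly slow, and \eqref{eq:rstar} is the more informative upper bound for moderate $k$.

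\section{Conclusions and Future Directions}

We have identified the limiting power of fixed-design knockoff filters as that of the Chernoff oracle, and have attained it with a filter that controls the FDR in finite samples. For finite $k$ we have found the best power of any procedure that relies only on exchangeability. In that sense $k$ knockoffs are worth a factor of order $\log k$ in sample size.

The optimality of $\mathrm{LP}(\tau)$, though not its validity, requires the correct prior and its posterior marginals, which may be hard to compute. Proposition~\ref{prop:count} applies to any ordering built from $\xi$, and could be used to analyze empirical Bayes or lasso versions. The exact optimum for finite $k$ under a general prior remains open. So does the limit for model-X knockoffs (Cand\`es, Fan, Janson, \& Lv, 2018), although the first step of Appendix A makes no use of the Gaussian model.

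\section*{Appendix A: Proof of Theorem \ref{thm:ineq}}

\paragraph{An inequality for any law.}
We adapt the leave-one-out argument of Barber, Cand\`es, and Samworth (2020). Let $U$ have any law. Let $\rho_j$ be the conditional distribution of $L_j$ given $(\cM,L_{-j})$, and put
\[
\underline\rho_j=\min_a\rho_j(a),\qquad \tilde\ell_j=\underline\rho_j/\rho_j(L_j).
\]
Let $T_j$ be the threshold computed after replacing $W_j$ by $|W_j|$, and let
\[
g_j=\frac{I(|W_j|\ge T_j)}{1+\#\{i\ne j:W_i\le-T_j\}}.
\]
This is a function of $|W_j|$ and $W_{-j}$. If $j\in\cS$, then $T_j=\hat T$, and \eqref{eq:stop} gives $1/R\le(q/w)g_j$. Hence
\begin{equation}\label{eq:A1}
\frac{\sum_{j\in\cS}\tilde\ell_j}{R\vee1}\le\frac qw\sum_j\tilde\ell_j\,I(W_j>0)\,g_j .
\end{equation}

Condition on $(\cM,L_{-j},\omega_{-j})$, which fixes $W_{-j}$. Write $\E_j$ for the conditional expectation, and $\E_j^{\circ}$ for the same expectation with $L_j$ uniform. By \eqref{eq:odds} and then $\underline\rho_j\le\rho_j(a)$,
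\begin{align*}
\E_j\big[\tilde\ell_jI(W_j>0)g_j\big]&=(k+1)\underline\rho_j\,\E_j^\circ\big[I(W_j>0)g_j\big]\\
&\le w(k+1)\underline\rho_j\,\E_j^\circ\big[I(W_j<0)g_j\big]\le w\,\E_j\big[I(W_j<0)g_j\big].
\end{align*}

We claim that $\sum_jI(W_j<0)g_j\le1$. Only indices in $F=\{j:W_j\le-T_j\}$ contribute. Take $i,j\in F$ with $T_j\le T_i$. Both $W_i$ and $W_j$ are at most $-T_j$, so flipping either sign gives the same counts at threshold $T_j$. Hence $T_i\le T_j$. The thresholds therefore agree on $F$, and each contributing term is at most $1/|F|$. This proves the claim.

It follows that the left side of \eqref{eq:A1} has expectation at most $q$. If the law of $U$ is invariant under permutations of row $j$, then $\tilde\ell_j=1$. Thus every filter is exchangeability-valid.

\paragraph{Part (a).}
Under $\beta=0$, the labels are independent, uniform, and independent of $\cM$. Under the prior, the likelihood ratio of $y$ against $\beta=0$ is
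\[
\Lambda(U^0)=\int\exp\big(\beta^\top U^0-\beta^\top\Sigma\beta/2\big)\,d\Pi(\beta),
\]
where $\Pi$ is the prior. This is a function of $(\cM,L)$. So $\rho_j$ gives the entry $U_j^a$ a probability proportional to $\Lambda(U^0+(U_j^a-U_j^0)\mathbf e_j)$, where $\mathbf e_j$ is the $j$th unit vector. Since $\Lambda(U^0+t\mathbf e_j)/\Lambda(U^0)=\varphi_j(t)$, we have $\tilde\ell_j=\ell_j$.

\paragraph{Part (b).}
We extract the largest exchangeable component of each row, in the spirit of the identifiability argument of Genovese and Wasserman (2004). Given $U$, put each $j$ in a set $\cH$ independently with probability $\ell_j=\min_ae^{\beta_j(Z_j^a-Z_j^0)}$. Conditionally on $\cH$, the vector $\xi$ and the rows $Z_j$ are still independent. By \eqref{eq:density}, a row in $\cH$ has $Q_j$-density proportional to $\min_ae^{\beta_jZ_j^a}$, so it is exchangeable. Validity, applied conditionally on $\cH$, gives $\E\,|\cS\cap\cH|/(R\vee1)\le q$. Conditioning on $(U,\cS)$ instead turns this expectation into the left side of \eqref{eq:ineq}. \qed

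\section*{Appendix B: Proofs of Proposition \ref{prop:count} and Theorem \ref{thm:main}}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:count}}]
Condition on $\xi$. This fixes $J$ and the $t_j$, and leaves the rows independent. Let $Z_j^*$ be the entry closest to $t_j$. By \eqref{eq:density} and the exchangeability of $Q_j$,
\begin{equation}\label{eq:B1}
(k+1)\,\PP(Z_j^0=Z_j^*)=\E_{Q_j}\exp\big(\beta_jZ_j^*-\gamma\beta_j^2/2\big).
\end{equation}
Under $Q_j$ we can write $Z_j^a=\sqrt d\,(N_a-\bar N)$, where $\bar N$ is the mean of $N_0,\ldots,N_k$ and $\gamma\le d\le2\gamma$. Fix $\eta\in(0,1)$. Because $d\to0$ and $d\log k\to\infty$, for large $n$ we have
\[
\PP\big(|\sqrt dN_a-t_j|\le\eta\big)\ge\frac{2\eta}{\sqrt{2\pi d}}\,e^{-(\tau+1)^2/(2d)}\ge k^{-1/2}.
\]
So with probability at least $1-e^{-\sqrt k}$, some $\sqrt dN_a$ lies within $\eta$ of $t_j$. Also $\sqrt d\,\bar N\to0$ in probability. Thus $Z_j^*-t_j\to0$ in probability, uniformly in $t_j$.

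The bound $|Z_j^*-t_j|\le|Z_j^0|+\tau$ gives uniform integrability, so \eqref{eq:B1} equals $e^{t_j\beta_j}+o(1)$ uniformly. The conditional mean of $(k+1)A_J$ is therefore $\sum_Je^{t_j\beta_j}+o(n)$. Its conditional variance is at most $k+1$ times its mean, which is $O(kn)=o(n^2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(a)}]
Let $E$ be the event that $\sum_{j\in\cS}\chi_j\le(q+\eps)R$. By \eqref{eq:ineq}, $\chi_j\le\ell_j$ and Markov's inequality, $\PP(E)\ge\eps/(q+\eps)\ge\eps/2$. On $E$,
\[
\E[\TD\mid y,\cS]=\sum_{j\in\cS}\pi_j\le\TD^*(q+\eps)\le n.
\]
By Markov's inequality again, on $E$ the conditional probability that $\TD<\TD^*(q+\eps)+\eps n$ is at least $\eps/(1+\eps)\ge\eps/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(b)}]
Let $K=\{0\}\cup\{x:b\le|x|\le B\}$. The function $I(x\ne0)$ is continuous on $K$.

\emph{Step 1: the two posteriors agree.}
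Since $\Sigma-\Gamma\succeq(1-\delta)\Sigma$, we can add independent noise to $(\Sigma-\Gamma)^{-1}\xi$ to obtain a $N(\beta,\Sigma^{-1}/(1-\delta))$ vector. That vector is equivalent to $y_{1-\delta}$. Moreover, $\xi$ is a function of $y$. So for bounded $f=f(\beta_j)$,
\begin{align*}
\E\big(\E[f\mid y]-\E[f\mid\xi]\big)^2&=\E\Var(f\mid\xi)-\E\Var(f\mid y)\\
&\le\E\Var(f\mid y_{1-\delta})-\E\Var(f\mid y).
\end{align*}
For $f(x)=(x/B)^i$, the average of the right side over $j$ is at most $2^i\{e_n(1-\delta)-e_n(1)\}$, which tends to zero. By polynomial approximation,
\[
\sum_j\E\big|\E[f(\beta_j)\mid y]-\E[f(\beta_j)\mid\xi]\big|=o(n)
\]
for every continuous $f$ on $K$. The functions $\varphi_j$ and $\hat\varphi_j$ are uniformly Lipschitz on bounded intervals. A finite net therefore gives, for each fixed $\tau'$,
\begin{equation}\label{eq:B2}
\sum_j\E\sup_{|t|\le\tau'}|\varphi_j(t)-\hat\varphi_j(t)|=o(n),\qquad \sum_j\E|\pi_j-\hat\pi_j|=o(n).
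\end{equation}

\emph{Step 2: a law of large numbers under the posterior.}
Let $J$ and $t_j'\in[-\tau',\tau']$ be functions of $\xi$, and let $S=\sum_Je^{t_j'\beta_j}$. By Proposition~\ref{prop:count}, some function of $y$ is within $o(n)$ of $S$ in $L^1$. Hence $\E|S-\E[S\mid y]|=o(n)$. Since $\E[S\mid y]=\sum_J\varphi_j(t_j')$, \eqref{eq:B2} yields
\[
\sum_{j\in J}e^{t_j'\beta_j}=\sum_{j\in J}\hat\varphi_j(t_j')+o_p(n).
\]
We use this twice. First take $t_j'=t_j$ and apply Proposition~\ref{prop:count}. Then take $t_j'$ constant in $j$, and note that linear combinations of the functions $e^{tx}$ approximate $I(x\ne0)$ uniformly on $K$, by the Stone--Weierstrass theorem. We obtain
\begin{equation}\label{eq:B3}
(k+1)A_J=\sum_{j\in J}\hat\chi_j+o_p(n),\qquad \#\{j\in J:\beta_j\ne0\}=\sum_{j\in J}\hat\pi_j+o_p(n).
\end{equation}

\emph{Step 3: bounded $t$ suffices.}
Let $|t|>\tau$ and $t'=\tau\,\mathrm{sign}(t)$. Considering the cases $tx\ge0$ and $tx<0$ shows that $e^{t'x}\le e^{tx}+e^{-\tau b}$ on $K$. Therefore
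\begin{equation}\label{eq:B4}
\hat\chi_j\le\chi_j+e^{-\tau b}+\sup_{|t|\le\tau}|\varphi_j(t)-\hat\varphi_j(t)|.
\end{equation}

\emph{Step 4: prefixes suffice.}
For any set $I$ with $\sum_I\hat\pi_j>0$, some prefix $J'$ of the filter's ordering satisfies
\begin{equation}\label{eq:B5}
\sum_{J'}\hat\pi_j\ge\sum_I\hat\pi_j,\qquad \sum_{J'}(\hat\chi_j-q)\le\sum_I(\hat\chi_j-q)+1.
\end{equation}
Indeed, take the shortest prefix satisfying the first inequality, and let $c$ be the ratio $(\hat\chi_j-q)/\hat\pi_j$ at its final element. Let $x_j=I(j\in J')$, except that the final weight is reduced so that $\sum_jx_j\hat\pi_j=\sum_I\hat\pi_j$. By the choice of ordering,
\[
\big(x_j-I(j\in I)\big)\big(\hat\chi_j-q-c\hat\pi_j\big)\le0\quad\text{for every } j.
\]
(A variable with $\hat\pi_j=0$ has $\hat\chi_j=1$ and comes at the end.) Summing gives $\sum_jx_j(\hat\chi_j-q)\le\sum_I(\hat\chi_j-q)$. Restoring the final weight changes the left side by at most one.

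\emph{Step 5: conclusion.}
Let $q'=q-e^{-\tau b}-\eps$. Let $J$ be the longest prefix with $\sum_J(\hat\chi_j-q)\le-\eps^2n/2$, or the empty set if there is none. This $J$ is a function of $\xi$.

The claim is trivial when $\TD^*(q')\le\eps n$, so we work on the complementary event. The oracle's set $I$ then has $|I|>\eps n$. By \eqref{eq:B2} and \eqref{eq:B4},
\[
\sum_I(\hat\chi_j-q)\le-\eps^2n+o_p(n),\qquad \sum_I\hat\pi_j=\TD^*(q')+o_p(n).
\]
Outside an event of vanishing probability, \eqref{eq:B5} shows that $J$ is nonempty and that $\sum_J\hat\pi_j\ge\TD^*(q')+o_p(n)$.

Since $k\to\infty$ and $k=o(n)$, \eqref{eq:B3} gives $A_J=o_p(n)$ and
\[
(k+1)(1+A_J)-q(|J|-A_J)\le-\eps^2n/2+o_p(n).
\]
So \eqref{eq:stop} holds at the end of the prefix $J$, again outside an event of vanishing probability. The filter then selects every unflagged member of $J$. By \eqref{eq:B3},
\[
\TD\ge\#\{j\in J:\beta_j\ne0\}-A_J\ge\TD^*(q')+o_p(n).\qedhere
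\]
\end{proof}

\section*{Appendix C: Proof of Theorem \ref{thm:finite}}

\paragraph{Part (a).}
Since $\sum_{j\in\cS}(u-\ell_j)\le\sum_j(u-\ell_j)_+$, we have
\begin{equation}\label{eq:C1}
u\,I(R\ge r)\le\frac{\sum_{j\in\cS}\ell_j}{R\vee1}+\frac1r\sum_j(u-\ell_j)_+.
\end{equation}
Taking expectations and applying Theorem~\ref{thm:ineq}(b) gives \eqref{eq:tail}.

The second claim is trivial if $r_k^*(q+\eps;\theta)=m$. Otherwise let $r$ be the smallest integer exceeding $r_k^*(q+\eps;\theta)$. There is $u\in(q+\eps,1]$ with $H(u)<r(u-q-\eps)$. Then \eqref{eq:tail} gives $\PP(R\ge r)\le(u-\eps)/u\le1-\eps$.

\paragraph{Part (b).}
Take $w=\max(k+1,\sqrt m)$, so that $w\to\infty$ and $w=o(m)$. Give magnitude zero to all entries of rows with $\beta_j=0$. In every other row, declare last the entry minimizing $\beta_jZ_j^a$, and give it an independent $U(0,1)$ magnitude. Give each remaining entry the magnitude $\exp(\beta_jZ_j^a-\min_{a'}\beta_jZ_j^{a'})$.

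For a non-null $j$, let $M_j$ be the magnitude of the original entry. It has a continuous distribution, and $\ell_j=\min(1,1/M_j)$. By \eqref{eq:density}, the last entry is the least probable label given $\cM$. Hence $j$ is flagged with conditional probability $(k+1)\underline\rho_j/w\le1/w$. If $n_j(T)$ entries of the row have magnitude at least $T$, then
\begin{equation}\label{eq:C2}
w\,\PP(W_j\le-T)=\E\big[\underline\rho_j\,n_j(T)\big]=\E\big[\ell_j\,I(M_j\ge T)\big].
\end{equation}

We may assume that $r_k^*(q-\eps;\theta)>\eps m$. Put $r=r_k^*(q-\eps;\theta)-1$, which lies in $(0,m)$ for large $m$. Choose $T>0$ such that the expected number of non-nulls with $M_j\ge T$ is $r$, and let $u=\min(1,1/T)$. We have $\ell_j\le u$ when $M_j\ge T$, and $\ell_j\ge u$ otherwise. Summing \eqref{eq:C2} therefore gives
\[
w\,\E A(T)=ur-H(u)\le(q-\eps)r.
\]
The inequality is trivial for $u\le q-\eps$, and follows from \eqref{eq:rstar} otherwise.

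The variance of $wA(T)$ is at most $wm=o(m^2)$. The expected number of flagged non-nulls is at most $m/w$, so $R(T)=r+o_p(m)$. Hence
\[
w(1+A(T))-qR(T)\le-\eps r+o_p(m).
\]
With probability tending to one, \eqref{eq:stop} holds at $T$, and then $\TD\ge R(T)$. \qed

\section*{Appendix D: Proofs of Theorem \ref{thm:rate} and Proposition \ref{prop:example}}

We first record a version of \eqref{eq:tail} that does not deteriorate as $k\to\infty$.

\begin{lemma}\label{lem:trunc}
For fixed $\beta$, any $k$, and any $v>0$, $r>0$ and $u\in(0,1]$, every exchangeability-valid procedure satisfies
\[
u\,\PP(R\ge r)\le q+m\bar\Phi(v)+\frac1r\sum_j\E\big(u-e^{-\mu_j(\mu_j+N_0+v)_+}\big)_+ .
\]
\end{lemma}

\begin{proof}
Represent $Z_j$ as the centered version of $\pm\sqrt{d_j}\,Y_j$, using the sign of $\beta_j$ (plus for a null). Here the $Y_j^a\sim N(\mu_jI(a=0),1)$ are independent. Let $\phi$ be the standard normal density. For each non-null, replace the density $\phi(x)e^{\mu_jx-\mu_j^2/2}$ of $Y_j^0$ by the normalization of
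\[
\phi(x)\,e^{\mu_j\max(x,-v)-\mu_j^2/2}.
\]
The added mass is at most $\bar\Phi(v)$, so the joint law moves by at most $m\bar\Phi(v)$ in total variation.

Let $\ell_j'=e^{-\mu_j(Y_j^0+v)_+}$. The product of $\ell_j'$ and the new density is proportional to $\phi$. The proof of Theorem~\ref{thm:ineq}(b) therefore gives \eqref{eq:ineq} for $\ell_j'$ under the new law. Under the original law, the same bound holds with $q+m\bar\Phi(v)$ in place of $q$. Now apply \eqref{eq:C1} to the $\ell_j'$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rate}(a)}]
One knockoff at signal strength $\theta_j/\sqrt2$ has $\mu$-value $\theta_j\le\mu_j$. The first inequality therefore follows from the monotonicity of $\ell(k,\mu)$.

For the second, fix $\mu>0$ and put $h=\log(k+1)$ and $t=6\mu\sqrt h$. With $N_0$ standard normal, $\ell(1,\sqrt2t)$ has the law of $\ell'=e^{-2t(t+N_0)_+}$. Write $\ell=\ell(k,\mu)$. Since $6\mu_j\sqrt h\le\sqrt{72h}\,\theta_j$, it suffices to prove
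\begin{equation}\label{eq:D1}
\E(u-\ell)_+\le\E(u-\ell')_+\qquad\text{for } 0<u\le1.
\end{equation}
Let $E=\{\ell<u\}$ and $x=\PP(E)$, and define $z$ by $\bar\Phi(z)=x$. The left side of \eqref{eq:D1} equals $x(u-\E[\ell\mid E])$. The right side is at least $x(u-\E[\ell'\mid N_0>z])$. It remains to show that $\E[\ell'\mid N_0>z]\le\E[\ell\mid E]$.

Let $G=\max_{0\le a\le k}(N_0-N_a)$, so that $-\log\ell\le\mu^2+\mu G$. For all $v>0$, Jensen's inequality gives $e^{v\E[G\mid E]}\le(k+1)e^{v^2}/x$. Optimizing over $v$ and using Jensen's inequality again,
\begin{equation}\label{eq:D2}
-\log\E[\ell\mid E]\le\mu^2+2\mu\sqrt{h+\log(1/x)}.
\end{equation}

If $x\ge1/8$, then $\log(1/x)\le3h$, and the right side of \eqref{eq:D2} is at most $t^2/24+2t/3$. On the other hand, $\E[\ell'\mid N_0>z]\le\E\ell'=2\bar\Phi(t)$. The Gaussian tail bound and the log-concavity of $\bar\Phi$ give
\[
-\log\big(2\bar\Phi(t)\big)\ge\max\Big(\frac{t^2}2,\ \sqrt{\frac2\pi}\,t\Big)\ge\frac1{12}\cdot\frac{t^2}2+\frac{11}{12}\sqrt{\frac2\pi}\,t\ge\frac{t^2}{24}+\frac{2t}3 .
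\]

If $x<1/8$, then $z>1$. We have $\bar\Phi(1)>e^{-2}$, and the normal hazard rate at any $z'\ge1$ is at most $2z'$. Hence $\log(1/x)\le1+z^2\le3hz^2$. The right side of \eqref{eq:D2} is then at most $\mu^2+4\mu z\sqrt h\le2t^2+2tz$, while $-\log\ell'\ge2t^2+2tz$ on $\{N_0>z\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rate}(b)}]
By passing to subsequences we may assume that either $k\le m$ or $k>m$ throughout. Let $\mu$ be the common value of $\mu_j$ over the non-nulls.

If $k\le m$, then $\mu\to0$ and $\mu\max_{1\le a\le k}(-N_a)\to c$ in probability. So $\ell(k,\mu)\to e^{-c}$ in $L^1$. When $e^{-c}<q$, for small $\eps$ we eventually have $\nu_k(\mu)\le q-\eps$. Then $r_k^*(q-\eps;\theta)=m$, and Theorem~\ref{thm:finite}(b) applies. When $e^{-c}>q$, use \eqref{eq:tail} with $u=e^{-c}$ and $r=\eps m$, noting that $H(u)=o(m)$.

If $k>m$, use Lemma~\ref{lem:trunc} with the same $u$ and $r$ and with $v=\sqrt{2\log m}$. Here $m\bar\Phi(v)\to0$, and $e^{-\mu(\mu+N_0+v)_+}\to e^{-c}$ in $L^1$.
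\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:example}}]
(a) On each block, \eqref{eq:constraint} gives $\sum_j\gamma_j\le\mathbf 1^\top\Sigma\mathbf 1=2g/(g+1)<2$. Hence $\sum_j\mu_j^2=O(n/g)$, and $\sum_j\mu_j=O(n/\sqrt g)$ by the Cauchy--Schwarz inequality. If $k\le n$, then $1-\ell\le-\log\ell$ gives
\[
H(1)\le\sum_j\Big(\mu_j^2+\mu_j\sqrt{2\log(k+1)}\Big)=o(n),
\]
and we apply \eqref{eq:tail} with $u=1$. If $k>n$, apply Lemma~\ref{lem:trunc} with $u=1$ and $v=\sqrt{2\log n}$. Its sum is at most $\sum_j(\mu_j^2+\mu_j(v+1))=o(n)$.

(b) Each $\hat\beta_j$ is normal with mean $\beta_j$ and variance between $1$ and $1/(1-\delta)$. The blocks are independent and $g=o(n)$. For the prefix $J=\{j:\hat\beta_j>3\}$, Chebyshev's inequality therefore gives, in probability,
\[
\frac{|J|}n\to0.9\,\bar\Phi(3)+0.1\,\Phi(3)>0.1,\qquad
\frac1n\sum_{j\in J}e^{-\beta_j}\to0.9\,\bar\Phi(3)+0.1\,\Phi(3)e^{-6}<0.002 .
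\]
By Proposition~\ref{prop:count}, $A_J=o_p(n)$, and \eqref{eq:stop} holds at the end of $J$ with probability tending to one. The power is then at least $\Phi(3)+o_p(1)$, and $\Phi(3)>0.99$.
\end{proof}

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Barber, R. F., \& Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Annals of Statistics}, 43, 2055--2085.
\item Barber, R. F., Cand\`es, E. J., \& Samworth, R. J. (2020). Robust inference with knockoffs. \emph{Annals of Statistics}, 48, 1409--1431.
\item Cand\`es, E. J., Fan, Y., Janson, L., \& Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{Journal of the Royal Statistical Society B}, 80, 551--577.
\item Chakraborty, A., Lee, J., \& Katsevich, E. (2026). Power of masking methods for adaptive testing in a multivariate normal means problem. arXiv:2601.07764.
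\item Emery, K., Hasam, S., Noble, W. S., \& Keich, U. (2020). Multiple competition-based FDR control and its application to peptide detection. In \emph{RECOMB}.
\item Emery, K., \& Keich, U. (2019). Controlling the FDR in variable selection via multiple knockoffs. arXiv:1911.09442.
\item Genovese, C., \& Wasserman, L. (2004). A stochastic process approach to false discovery control. \emph{Annals of Statistics}, 32, 1035--1061.
\item Gimenez, J. R., \& Zou, J. (2019). Improving the stability of the knockoff procedure: multiple simultaneous knockoffs and entropy maximization. In \emph{AISTATS}.
\item He, Z., et al.\ (2022). GhostKnockoff inference empowers identification of putative causal variants in genome-wide association studies. \emph{Nature Communications}, 13, 7209.
\item Ke, Z. T., Liu, J. S., \& Ma, Y. (2024). Power of knockoff: the impact of ranking algorithm, augmented design, and symmetric statistic. \emph{Journal of Machine Learning Research}, 25.
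\item Lei, L., \& Fithian, W. (2016). Power of ordered hypothesis testing. In \emph{ICML}. arXiv:1606.01969.
\item Li, X., \& Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.
\item Luo, Y., Fithian, W., \& Lei, L. (2022). Improving knockoffs with conditional calibration. arXiv:2208.09542.
\item Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19, 385--403.
\item Nie, Y., \& Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.
\item Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.
\item Ren, Z., \& Cand\`es, E. J. (2023). Knockoffs with side information. \emph{Annals of Applied Statistics}, 17, 1152--1174.
\item Spector, A., \& Fithian, W. (2022). Asymptotically optimal knockoff statistics via the masked likelihood ratio. arXiv:2212.08766.
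\item Storey, J. D., Taylor, J. E., \& Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{Journal of the Royal Statistical Society B}, 66, 187--205.
\item Sun, W., \& Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. \emph{Journal of the American Statistical Association}, 102, 901--912.
\item Wang, W., \& Janson, L. (2022). A high-dimensional power analysis of the conditional randomization test and knockoffs. \emph{Biometrika}, 109, 631--645.
\item Weinstein, A., Barber, R. F., \& Cand\`es, E. J. (2017). A power and prediction analysis for knockoffs with lasso statistics. arXiv:1712.06465.
\item Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A., \& Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.
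\end{list}
\end{small}

\end{document}
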